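# Subexponential algorithm and lower bound for the intersection of a random half-line with a packing polytope

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $P$ be a packing polytope in $\mathbb R^n$ with arbitrary real data. Assume that linear functions are maximized on $P$ by an algorithm making at most $T$ choices, each of which selects the largest of at most $q$ linear forms of the objective. Set $K=\max\{n,q,T\log q\}$. We compute exactly the intersection of $P$ with a half-line whose direction is uniform in the bounding box of $P$, in an expected number $2^{O(\sqrt{K\log K})}$ of arithmetic operations and oracle calls. We prove that $2^{\Omega(\sqrt K)}$ calls can be necessary, although the oracle discloses every test of the optimization algorithm. In this oracle model, strongly polynomial optimization therefore does not give strongly polynomial intersection, even on average. The average cost is polynomial for all extended polymatroids, and also when the optimization algorithm makes polynomially many comparisons in a bounded number of rounds.

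**Key words:** Intersection problem, greedy algorithm, extended polymatroid, parametric search, average complexity, oracle lower bound.

## 1 Introduction

A full-dimensional polytope $P\subseteq\mathbb R^n_+$ is a *packing polytope* if $0\le x'\le x\in P$ implies $x'\in P$. Given a direction $u>0$, the Intersection Problem asks for

$$\lambda_{\max}=\max\{\lambda \mid \lambda u\in P\}.$$

Fonlupt and Skoda [8] solved it in strongly polynomial time for polymatroids. Their conclusion raises two further subjects. One is the average complexity for a uniformly random direction. The other is whether a polytope with exponentially many facets, on which one can optimize efficiently, admits an intersection algorithm that is strongly polynomial in $n$. We treat the two together, for the following kind of optimization algorithm.

A *selection algorithm* of length $T$ and width $q\ge2$ is a rooted tree of depth at most $T$. Each internal node carries at most $q$ linear forms, one for each child. On input $c\ge0$ one starts at the root and repeatedly moves to the first child whose form is largest at $c$. The leaf that is reached carries a point of $P$ maximizing $c\cdot x$.

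Algorithms that only add, scale and compare the objective coefficients correspond to $q=2$. The greedy algorithm for polymatroids has $T,q\le n$. The tree is accessed through an oracle, which takes a sequence of choices and returns the forms, or the point, at the corresponding node. Throughout,

$$K=\max\{n,\;q,\;T\log q\}.$$

We count arithmetic operations on real numbers, comparisons and oracle calls. *On average* means in expectation over a direction $u$ uniform in the bounding box of $P$, and over the random choices of the algorithm. The polytope is arbitrary, and none of our average bounds depends on its coefficients. We prove four results.

- The Intersection Problem can be solved exactly in $2^{O(\sqrt{K\log K})}$ operations on average (Theorem 1).
- For extended polymatroids, $n^{O(1)}$ operations suffice on average (Theorem 2).
- If the optimization algorithm makes $r$ rounds of $p$ simultaneous comparisons, then $(p+1)^rK^{O(1)}$ operations suffice on average (Theorem 3).
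- For some polytopes with $q=2$ and $T\le3n^2$, every algorithm needs $2^{\Omega(n)}=2^{\Omega(\sqrt K)}$ oracle calls on average (Theorem 4).

In particular, for greedy algorithms ($T,q\le n$) the average complexity lies between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$.

The ellipsoid method [10] solves the problem in time polynomial in the encoding length of the vertices. Together with the method of Frank and Tardos [9], it is strongly polynomial for the 0/1 polytopes named in [8]. Dadush, Végh and Zambelli [7] replace the encoding length by a condition number, and observe that a black-box oracle cannot give a strongly polynomial algorithm in general. For a polytope given by an explicit list of vertices the problem is a linear program, for which strongly polynomial algorithms were announced in 2026 (see [11]). We do not use them.

The closest earlier work is the multidimensional parametric search of Cohen and Megiddo [6] and of Norton, Plotkin and Tardos [16]. It applies to selection algorithms and to every direction, but its exponent grows with the dimension. For greedy algorithms it gives nothing better than $n^{O(n)}$, the cost of listing the leaves. Theorem 1 makes this subexponential on average, and Theorem 3 replaces the dimension in the exponent by the number of rounds.

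We borrow one-dimensional parametric search from Megiddo [13, 14] and the random order of recursive calls from Chan [5]. Lemma 1 is in the spirit of the winner gap of Beier and Vöcking [1]. The jumps of Section 4.2 recall those of Vavasis and Ye [17]. The lower bound combines nested regions, as in Nemirovski and Yudin [15], with a chain of secret keys, as in the sink-of-verifiable-line problem [4].

Section 2 shows that a random direction gives a well conditioned dual problem. Section 3 describes the general algorithm, Section 4 the two faster cases, and Section 5 the lower bound.

## 2 Preliminaries

**1.** We assume $n\ge2$. Logarithms are in base 2, $\|\cdot\|$ is the maximum norm, and $e_i$ is the $i$-th unit vector. After $n$ optimizations we can scale the coordinates so that the bounding box of $P$ is $[0,1]^n$. Then $e_i\in P$ for all $i$.

Let $h(y)=\max\{y\cdot x\mid x\in P\}$. We have $h(y)=h(y^+)$, where $y^+$ is the positive part of $y$. So the selection algorithm evaluates $h$ on all of $\mathbb R^n$. Moreover $|h(y)-h(y')|\le\|y-y'\|_1$.

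**2.** A facet of $P$ is *outer* if it does not lie in a coordinate hyperplane. The cones generated by the outer facets cover $\mathbb R^n_+$. Let $\varepsilon(u)$ be the largest $\varepsilon$ such that the cube $u+[-\varepsilon,\varepsilon]^n$ lies in one of these cones.

**Lemma 1.** *If $u$ is uniform in $[0,1]^n$, then $\Pr[\varepsilon(u)<\varepsilon]\le 2n\,4^{nK}\varepsilon$.*

*Proof:* Every vertex of $P$ is obtained from the point of a leaf by setting some coordinates to zero. So $P$ has at most $2^nq^T\le4^K$ vertices. The cones are bounded by hyperplanes through the origin and $n-1$ vertices, and there are at most $4^{nK}$ of these.

If $\varepsilon(u)<\varepsilon$, the cube meets such a hyperplane, say $g\cdot x=0$. Then $|g\cdot u|\le n\varepsilon\|g\|$, which has probability at most $2n\varepsilon$. ∎

**3.** From now on, until Section 5, we assume $\varepsilon(u)>0$. We divide $u$ by its largest entry, which does not decrease $\varepsilon(u)$. Then $1/n\le\lambda_{\max}\le1$.

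Write the facet $F$ met by the half-line as $y^*\cdot x=\lambda_{\max}$, so that $u\cdot y^*=1$. We have $0\le y^*_i\le1$, because $P$ is a packing polytope containing $e_i$. Define the convex function

$$\varphi(y)=h(y)+2n\,|u\cdot y-1|.$$

It is $3n^2$-Lipschitz, and $\varphi(y^*)=\lambda_{\max}$.

Our procedures have an integer parameter $\kappa\ge2^{5K}$. In particular $\kappa\ge3n^2$. We call $\kappa$ *admissible* if also $\kappa\ge2n/\varepsilon(u)$.

**Lemma 2.** *If $\kappa$ is admissible, then for all $y\in\mathbb R^n$*

$$\|y-y^*\|/\kappa\;\le\;\varphi(y)-\lambda_{\max}\;\le\;\kappa\|y-y^*\|. \tag{1}$$

*In particular, $y^*$ is the unique minimizer of $\varphi$.*

*Proof:* Only the first inequality needs a proof. Suppose first that $u\cdot y=1$, so that $h(y)\ge\lambda_{\max}$. Let $\xi=\varepsilon(u)\operatorname{sign}(y-y^*)$. Then $u+\xi=tx$ with $x\in F$ and $t\ge0$. Since $|\xi_i|\le u_i$, we have $t=y^*\cdot(u+\xi)/\lambda_{\max}\le2n$. Hence

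$$\varepsilon(u)\|y-y^*\|_1=(y-y^*)\cdot(u+\xi)\le2n\,(h(y)-\lambda_{\max}).$$

In general, set $s=u\cdot y-1$ and $y'=y-sy^*$. Then $u\cdot y'=1$ and $\|y-y'\|_1\le n|s|$. Therefore

$$\varphi(y)\ge h(y')+n|s|\ge\lambda_{\max}+\|y'-y^*\|_1/\kappa+\|y-y'\|_1,$$

and the triangle inequality finishes the proof. ∎

**4.** We use two published results.

**(E)** ([10], Theorem 4.3.13.) Let a convex $\kappa$-Lipschitz function on $\mathbb R^n$ be given by an oracle for rational approximations of its values. A deterministic algorithm minimizes it within $\eta$ on the cube $[-1,1]^n$, or on a facet of this cube, in time polynomial in $n$ and $\log(\kappa/\eta)$.

**(LP)** ([12].) A linear program with $d$ variables and $m$ constraints can be solved in an expected number $O(d^2m)+2^{O(\sqrt{d\log d})}$ of arithmetic operations.

**5.** The next procedure estimates the distance from a point to $y^*$, however small this distance is, and then reduces it.

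**Lemma 3.** *There is a deterministic procedure* LOCALIZE$(z)$ *that uses $(\log\kappa)^{O(1)}$ operations and either fails or returns a pair $(z',R')$, with the following properties.*

*(a) If $R'=0$, then $z'=y^*$, whether or not $\kappa$ is admissible.*

*(b) If $\kappa$ is admissible, the procedure does not fail and*
$$\|z'-y^*\|\le R'\le\|z-y^*\|/(4\kappa^2).$$

*Proof:* Let $\delta=\|z-y^*\|$. For $\rho>0$ put

$$\psi_\rho(\xi)=\bigl(\varphi(z+\rho\xi)-\varphi(z)\bigr)/\rho .$$

This function is convex, $\kappa$-Lipschitz and zero at the origin. Its values can be approximated by bisection, comparing $\varphi(z+\rho\xi)-\varphi(z)$ with rational multiples of $\rho$.

Define TEST$(\rho)$ as follows. Using (E), estimate $\mu=\min\{\psi_\rho(\xi)\mid\|\xi\|=1\}$ within $1/(4\kappa)$. Answer *near* if the estimate exceeds $1/(4\kappa)$, and *far* otherwise.

- If the answer is *near*, then $\mu>0$, and convexity gives $\delta<\rho$.
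- If the answer is *far*, then $\mu\le1/(2\kappa)$. For admissible $\kappa$, (1) gives $(\rho-\delta)/\kappa-\kappa\delta\le\rho/(2\kappa)$, hence $\rho\le4\kappa^2\delta$.

The points $\xi$ queried by (E) depend only on the outcomes of earlier comparisons. So $\rho$ enters TEST only through comparisons of affine functions of $\rho$.

Run TEST with $\rho$ indeterminate in an open interval $(\alpha,\beta)$, initially $(0,\infty)$. When a comparison changes sign at some $\rho_0\in(\alpha,\beta)$, run TEST$(\rho_0)$. Set $\beta:=\rho_0$ if the answer is *near*, and $\alpha:=\rho_0$ otherwise. The comparison then has a constant outcome on the interval, and the run continues. This at most squares the cost of TEST.

At the end, TEST has the same answer on all of $(\alpha,\beta)$. If it is *near*, put $R=\alpha$. If it is *far*, put $R=\beta$, and fail if $\beta=\infty$. In both cases $\delta\le R$, and $R\le4\kappa^2\delta$ when $\kappa$ is admissible.

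If $R=0$, return $(z,0)$. Otherwise find $\xi$ minimizing $\psi_R$ on the cube within $1/(16\kappa^5)$, and return $z'=z+R\xi$ and $R'=R/(16\kappa^4)$. Since $\delta\le R$, we have $\varphi(z')-\lambda_{\max}\le R/(16\kappa^5)$. Now (1) gives (b). ∎

**6.** An admissible $\kappa$ need not be known in advance.

**Lemma 4.** *Suppose that for every admissible $\kappa$ a procedure finds $y^*$, with probability at least $1/2$, within $W(\log\kappa)^{O(1)}$ operations. Then $y^*$ and $\lambda_{\max}$ can be computed without error in an expected number $W(K+\log(1/\varepsilon(u)))^{O(1)}$ of operations. On average this is $WK^{O(1)}$.*

*Proof:* For $i=1,2,\dots$ run the procedure with $\kappa=2^{5K+i}$, and abandon the run if it fails or exceeds its bound. Apply LOCALIZE to the output, and stop if $R'=0$. By Lemma 3(a) the answer is correct.

Once $\kappa$ is admissible, each attempt succeeds with probability at least $1/2$. This gives the first bound. By Lemma 1, every fixed moment of $\log(1/\varepsilon(u))$ is $K^{O(1)}$, which gives the second. ∎

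## 3 The Approach Algorithm

Repeating LOCALIZE produces points converging to $y^*$, but need not reach it. We use the tree to skip many scales at once. In Sections 3 and 4, $\kappa$ is admissible.

For a node $v$, consider the vectors $c\ge0$ with $u\cdot c=1$ that reach $v$. They are described by $O(K^2)$ linear inequalities, some of them strict. Call $v$ *live* if this set is nonempty, which one linear program decides. Its closure $C_v$ is then obtained by relaxing the strict inequalities. Put

$$\delta(v)=\operatorname{dist}(y^*,C_v).$$

If $v$ is internal, $C_v$ is the union of the sets $C_w$ over its live children. If $v$ is a leaf carrying the point $a$, then $\varphi(y)=a\cdot y$ on $C_v$, by continuity.

Set $k=\lceil\sqrt{K\log K}/\log q\rceil$.

> **APPROACH ALGORITHM**
>
> **Input:** A live node $v$.
> **Output:** A point $z$ with $\|z-y^*\|\le\kappa^2\delta(v)$.
>
> **step 1.** If $v$ is a leaf carrying $a$, return a minimizer of $a\cdot y$ on $C_v$.
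>
> **step 2.** List the live descendants of $v$ that lie $k$ levels below $v$, or that are leaves at a smaller distance. Put them in a uniformly random order $w_1,\dots,w_m$.
>
> **step 3.** For $i=1,\dots,m$:
> (a) if $i=1$ or $\operatorname{dist}(z,C_{w_i})<2R$, set $z:=$ APPROACH$(w_i)$;
> (b) in every case, set $(z,R):=$ LOCALIZE$(z)$.
>
> **step 4.** Return $z$.

**Claim.** *The output is correct. For $i>1$, a recursive call is made on $w_i$ only if $\delta(w_i)<\delta(w_j)$ for all $j<i$.*

*Proof:* At a leaf, compare the output $z$ with the point of $C_v$ nearest to $y^*$. By (1), $\varphi(z)-\lambda_{\max}\le\kappa\delta(v)$, and so $\|z-y^*\|\le\kappa^2\delta(v)$.

At an internal node we may assume that the recursive calls are correct. We show that after iteration $i$

$$\|z-y^*\|\le R\le\tfrac14\min_{j\le i}\delta(w_j). \tag{2}$$

After a recursive call on $w_i$, Lemma 3 gives a radius at most $\delta(w_i)/4$. This settles $i=1$. Let $i>1$, and let $(z,R)$ be the pair before the iteration.

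If a call is made, then $\delta(w_i)<3R\le\min_{j<i}\delta(w_j)$. This proves the second statement, and (2) follows.

If no call is made, then $\delta(w_i)\ge2R-R=R$. The new radius is at most $R/4$, so (2) holds again.

Finally, $\min_j\delta(w_j)=\delta(v)$. ∎

**Claim.** *A call makes at most $1+K$ direct recursive calls in expectation.*

*Proof:* In a random order, the $i$-th value is strictly smaller than all the earlier ones with probability at most $1/i$. Since $m\le q^T\le2^K$, the sum of these probabilities is at most $1+K$. ∎

**Theorem 1.** *For every packing polytope given by a selection algorithm, $\lambda_{\max}$ and the facet met by the half-line can be computed exactly in $2^{O(\sqrt{K\log K})}$ operations on average. For a fixed direction with $\varepsilon(u)>0$, the expected cost is at most this bound times $(1+\log(1/\varepsilon(u)))^{O(1)}$.*

*Proof:* At the root $\delta=0$, so APPROACH returns $y^*$.

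The recursion has depth at most $\lceil T/k\rceil\le\sqrt{K/\log K}+1$, and each call uses fresh random choices. By the second claim, the expected total number of calls is $2^{O(\sqrt{K\log K})}$.

One call inspects $O(q^k)$ nodes, and $q^k\le K2^{\sqrt{K\log K}}$. Each node requires at most one LOCALIZE and a bounded number of linear programs, with at most $n+1$ variables and $O(K^2)$ constraints. By (LP), the expected total cost is $2^{O(\sqrt{K\log K})}(\log\kappa)^{O(1)}$. Markov's inequality and Lemma 4 conclude the proof. ∎

## 4 Two faster cases

In both cases we maintain a pair $(z,R)$ with $\|z-y^*\|\le R$. We start from $(0,1)$ and stop as soon as $R=0$.

To *try* a point $\hat z$ means to apply LOCALIZE to both $z$ and $\hat z$, and to keep the pair with the smaller radius. The new radius is at most

$$\min\{R,\ \|\hat z-y^*\|\}/(4\kappa^2). \tag{3}$$

### 4.1 Extended polymatroids

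Let $N=\{1,\dots,n\}$. For each nonempty $S\subseteq N$, an oracle returns a number $b(S)$ and a vector $A^S\ge0$ whose support is exactly $S$. We assume $b(\{i\})>0$ for all $i$, and set

$$P=\{x\ge0\mid A^S\cdot x\le b(S)\text{ for all }S\}.$$

Each order of $N$ generates a point, namely the solution of the equations $A^S\cdot x=b(S)$ for its $n$ initial segments. $P$ is an *extended polymatroid* [2, 3] if all these points belong to $P$. Polymatroids are the case where $A^S$ is the incidence vector of $S$. No bound is assumed on the coefficients.

We recall the adaptive greedy algorithm [2]. Start with $S=N$ and $c\ge0$. Choose $i\in S$ minimizing $c_i/A^S_i$, subtract this multiple of $A^S$ from $c$, delete $i$ from $S$, and repeat. This gives a chain of sets $S_1\subset\dots\subset S_n$ and numbers $t_j\ge0$ with

$$c=\sum_jt_jA^{S_j},\qquad h(c)=\sum_jt_j\,h(A^{S_j}). \tag{4}$$

The second equality holds because the point generated by the chain maximizes every $A^{S_j}\cdot x$. This is a selection algorithm with $T,q\le n$.

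Put $y^S=A^S/(u\cdot A^S)$ and $y^\emptyset=0$.

> **SUPPORT ALGORITHM**
>
> **step 1.** Set $(z,R):=(0,1)$ and $I:=\emptyset$.
>
> **step 2.** Try $y^I$. If $R=0$, return $z$.
>
> **step 3.** Add to $I$ every $i$ with $z_i\ge2R$, and go to step 2.

Since $R$ never increases, we always have $y_i^*\ge R$ for $i\in I$.

**Lemma 5.** *Let $m=\max\{y^*_i\mid i\notin I\}$, with $m=0$ if $I=N$. At the start of step 2,*
$$\min\{R,\ \|y^I-y^*\|\}\le2\kappa nm.$$

*Proof:* If $nm>1/2$, this follows from $R\le1$. Otherwise, let $c$ agree with $y^*$ on $I$ and vanish elsewhere. Put $\tau=u\cdot c$, so that $\tau\ge1-nm\ge1/2$.

After rescaling the coefficients, (4) gives $c=\sum_jt_jy^{S_j}$ with $\sum_jt_j=\tau$. Only subsets of $I$ have positive coefficients. By (4) and (1),

$$\lambda_{\max}\ge h(c)=\sum_jt_j\varphi(y^{S_j})\ge\tau\lambda_{\max}+\frac1\kappa\sum_jt_j\|y^{S_j}-y^*\|.$$

Hence $\sum_jt_j\|y^{S_j}-y^*\|\le\kappa nm$.

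If $S_j$ is a proper subset of $I$, then $y^{S_j}$ vanishes at some $i\in I$, and $\|y^{S_j}-y^*\|\ge R$. So the sum is at least $\tau\min\{R,\|y^I-y^*\|\}$. ∎

**Theorem 2.** *A deterministic algorithm solves the Intersection Problem exactly, for every extended polymatroid, in $n^{O(1)}$ operations on average.*

*Proof:* By Lemma 5 and (3), step 2 ends with $R\le m/3$. If $R>0$, an element $i\notin I$ with $y_i^*=m$ satisfies $z_i\ge m-R\ge2R$, and it enters $I$. So there are at most $n+1$ iterations, and Lemma 4 applies. ∎

### 4.2 Optimization in few rounds

Let $q=2$. Suppose that the comparisons come in $r$ rounds of at most $p$, and that the forms tested in a round depend only on the outcomes of earlier rounds. We take $T=rp$.

For example, let $P$ be the set of nonnegative points dominated by the image of a polymatroid under a nonnegative matrix $A$. One round suffices, since the greedy algorithm only has to sort the entries of $A^{\mathsf T}c$.

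To evaluate $\varphi(y)$, we first test the signs of the $y_i$ and of $u\cdot y-1$, and then run the $r$ rounds on $y^+$. Each test has the form $\ell(y)\ge0$ with $\ell$ affine. On the points that follow a given path, $\varphi$ agrees with an affine function.

We ignore constant tests, and scale the others so that the linear part $\bar\ell$ of $\ell$ has $\|\bar\ell\|_1=1$. There are fewer than $2^{2K+1}$ tests in the whole tree.

> **RAY ALGORITHM**
>
> **step 1.** Choose $d$ uniformly in $\{1/\kappa,2/\kappa,\dots,1\}^n$. Set $(z,R):=(0,1)$.
>
> **step 2.** Evaluate $\varphi$ at $z+3\kappa Rd$. Let $G$ be the set of tests performed that satisfy $|\ell(z)|\le2R$.
>
> **step 3.** Compute a minimizer $\hat z$ of $\sum_{\ell\in G}\ell(y)^2$ and try it. If $R=0$, return $z$. Otherwise go to step 2.

For a fixed test, $|\bar\ell(d)|<1/\kappa$ has probability at most $2n/\kappa$. Since $\kappa\ge2^{5K}$, with probability at least $1/2$ we have $|\bar\ell(d)|\ge1/\kappa$ for every test. We assume this.

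Let $\mathcal L$ be the set of tests performed at points of the ray $\{y^*+\rho d\mid\rho>0\}$. A round of $p$ tests divides an interval of the ray into at most $p+1$ intervals. Hence $|\mathcal L|\le(n+2)(p+1)^r$.

Let $D$ be the set of nonzero values $|\ell(y^*)|$ for $\ell\in\mathcal L$. An iteration starting with radius $R$ is *clear* if $D$ has no element in $(R,\kappa^6R]$.

**Lemma 6.** *In a clear iteration, $\|\hat z-y^*\|\le\kappa^6m$ for some $m\in D\cup\{0\}$ with $m\le R$.*

*Proof:* Put $y^0=y^*+3\kappa Rd$. Call a test on the path of $y^0$ *small* if $|\ell(y^*)|\le R$, and *large* otherwise. A small test has $|\ell(y^0)|\ge2R$. A large test has $|\ell(y^*)|>\kappa^6R$, and therefore $|\ell(y^0)|>\kappa^5R$.

The point $z+3\kappa Rd$ is within $R$ of $y^0$, so it follows the same path. Moreover $G$ is exactly the set of small tests.

We show that for every $\xi$ with $\|\xi\|=1$, some $\ell\in G$ has $|\bar\ell(\xi)|\ge\kappa^{-5}$. Otherwise both points $y^0\pm\kappa^5R\xi$ follow the path of $y^0$, and the mean of their values is $\varphi(y^0)\le\lambda_{\max}+3\kappa^2R$. But by (1) each value is at least $\lambda_{\max}+(\kappa^4-3)R$, a contradiction.

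Let $m=\max_{\ell\in G}|\ell(y^*)|$. The normal equations of the least squares problem give

$$\sum_{\ell\in G}\bar\ell(\hat z-y^*)^2\le\sum_{\ell\in G}\ell(y^*)^2\le|G|\,m^2 .$$

Hence $\kappa^{-5}\|\hat z-y^*\|\le\sqrt{|G|}\,m\le\kappa m$. ∎

**Theorem 3.** *If the optimization algorithm of a packing polytope makes $r$ rounds of at most $p$ comparisons, the Intersection Problem can be solved exactly in $(p+1)^rK^{O(1)}$ operations on average.*

*Proof:* By (3), each iteration divides $R$ by at least $4\kappa^2$. So a given element of $D$ lies in $(R,\kappa^6R]$ in at most three iterations.

A clear iteration with $m=0$ is the last one. A clear iteration with $m>0$ starts with $R\ge m$ and ends with $R\le\kappa^4m$. After two more iterations, $R<m$. So each $m\in D$ occurs in at most three clear iterations.

There are thus at most $6|D|+1$ iterations, and Lemma 4 applies. ∎

## 5 The lower bound

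### 5.1 The polytopes

Let $n\ge6$, and set

$$M=2^{n-1}-1,\qquad B=4^n,\qquad r_j=(12nB^2)^{-j},\qquad\sigma_j=B(r_1+\dots+r_j).$$

Note that $\sigma_0=0$ and $\sigma_j\le1/(6nB)$. For $1\le j\le M$, let $2^{\nu(j)-1}$ be the largest power of 2 dividing $j$. Thus $1\le\nu(j)\le n-1$.

An instance is specified by *keys* $s_1,\dots,s_M\in\{0,\dots,B-1\}$. With $\mathbf 1$ the all-ones vector, define the *centers*

$$m^0=\tfrac1n\mathbf 1,\qquad m^j=m^{j-1}+r_js_j\,(e_{\nu(j)}-e_n).$$

Their coordinates sum to 1 and are within $\sigma_j$ of $1/n$. For $0\le j\le M$ and $1\le i\le n$, put

$$\omega_j=1-\frac jB,\qquad\beta_j=\frac1n+2\sigma_j,\qquad\tau_{j,i}=\beta_j-\omega_jm^j_i,\qquad a^{j,i}=\omega_je_i+\tau_{j,i}\mathbf 1 .$$

Let $P$ be the set of nonnegative points dominated by a convex combination of the $a^{j,i}$.

Since $\tau_{j,i}=j/(nB)+2\sigma_j-\omega_j(m^j_i-1/n)$, we have

$$\frac j{nB}\le\tau_{j,i}\le\frac{j+1/2}{nB}. \tag{5}$$

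Also $a^{0,i}=e_i$. It follows that every $a^{j,i}$ lies in $[0,1]^n$ and has coordinate sum at most $1+1/B$. So $P$ has bounding box $[0,1]^n$. It contains the simplex $\{x\ge0\mid\mathbf 1\cdot x\le1\}$, which is a polymatroid, and lies within $1+4^{-n}$ times this simplex.

### 5.2 Optimization

Let $c\ge0$ with $\mathbf 1\cdot c=1$. An affine test on such vectors becomes linear when its constant term is multiplied by $\mathbf 1\cdot c$, so this normalization costs nothing. Put

$$g_j=\max_i\,(c_i-m_i^j),\qquad h_j=\max_i\,a^{j,i}\cdot c=\beta_j+\omega_jg_j .$$

Then $h(c)=\max_jh_j$ and $\|c-m^j\|\le ng_j$.

For $j\ge1$ we say that $c$ is *$j$-close* if $g_j\le r_j/(4n)$. Every $c$ is $0$-close. Let $J$ be the largest index such that $c$ is $J$-close.

**Lemma 7.** *The vector $c$ is $j$-close exactly when $j\le J$. The maximum of $h_j$ is attained at $J$ or $J+1$.*

*Proof:* We have $|g_j-g_{j-1}|\le Br_j$ and

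$$h_j-h_{j-1}=2Br_j+\omega_j(g_j-g_{j-1})-g_{j-1}/B.$$

Therefore

$$Br_j-g_{j-1}/B\;\le\;h_j-h_{j-1}\;\le\;3Br_j-g_{j-1}/B .$$

If $c$ is $j$-close, then $g_{j-1}\le2Br_j\le r_{j-1}/(4n)$. So $c$ is $(j-1)$-close and $h_j>h_{j-1}$.

If $c$ is not $(j-1)$-close, then $g_{j-1}/B>r_{j-1}/(4nB)=3Br_j$. So $h_j<h_{j-1}$. ∎

The key $s_1$ is public. The other keys are read through *lookups*. The lookup $(j,s)$ returns all the keys of index at most $j+1$ if $s=s_j$, and returns nothing otherwise.

> **OPTIMIZATION ALGORITHM**
>
> **step 1.** Set $j:=0$.
>
> **step 2.** For $k=n-1,\dots,1$:
> (a) set $j':=j+2^{k-1}$;
> (b) by bisection, find $s\in\{0,\dots,B-1\}$ nearest to $(c_k-m^j_k)/r_{j'}$;
> (c) if the lookup $(j',s)$ succeeds, test whether $c$ is $j'$-close, and if so set $j:=j'$.
>
> **step 3.** Return the best of the points $a^{j,i}$ and, if $j<M$, $a^{j+1,i}$, for $1\le i\le n$.

**Lemma 8.** *This is a selection algorithm for $P$ with $q=2$ and $T\le3n^2$. Every call to its oracle can be answered with at most $n-1$ lookups.*

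*Proof:* In stage $k$, the index $j$ is a multiple of $2^k$. Thus $\nu(j')=k$, and $\nu<k$ at all the indices strictly between $j$ and $j'$. Consequently

$$m^{j'}_k=m^j_k+r_{j'}s_{j'} .$$

If $c$ is $j'$-close, then $|c_k-m_k^{j'}|\le r_{j'}/4$. So (b) finds $s=s_{j'}$, and the lookup succeeds. Hence $j$ is replaced by $j'$ exactly when $c$ is $j'$-close. By Lemma 7, step 2 ends with $j=J$ and the output is optimal.

A stage uses $2n$ comparisons in (b) and at most $n$ in (c). Step 3 uses fewer than $2n$. The total is at most $3n^2$.

Finally, a sequence of outcomes determines at most one lookup in each stage. The forms and the point on the corresponding path are computed from the answers to these lookups. ∎

### 5.3 Intersection

Call $u$ *ordinary* if $u\in[2^{-n},1]^n$ and $u_1\ne u_n$.

**Lemma 9.** *If $u$ is ordinary, then $\lambda_{\max}=\beta_M/(m^M\cdot u)$. When the other keys are fixed, distinct values of $s_M$ give distinct values of $\lambda_{\max}$.*

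*Proof:* The vector $c=m^M$ is $M$-close. By Lemma 7, the inequality $m^M\cdot x\le\beta_M$ is valid for $P$. It is tight at every $a^{M,i}$. So it suffices to show that $u$ lies in the cone generated by these points.

Put

$$t=\frac{\sum_i\tau_{M,i}\,u_i}{\omega_M+\sum_i\tau_{M,i}} .$$

Substitution shows that

$$u=\sum_i\frac{u_i-t}{\omega_M}\,a^{M,i}.$$

By (5), the denominator of $t$ is at least 1 and the numerator is at most $(M+1)/B<2^{-n}$. So all the coefficients are positive.

The last statement follows from $m^M\cdot u=m^{M-1}\cdot u+r_Ms_M(u_1-u_n)$. ∎

**Theorem 4.** *Let $n\ge6$ and let the keys be independent and uniform. For every ordinary direction, a randomized algorithm making at most $2^{n-1}/n$ oracle calls returns $\lambda_{\max}$ with probability at most $2^{-n}$, whatever its computing power.*

*Consequently, an algorithm that never errs needs at least $2^{n-2}/n$ calls on average for some packing polytope with $q=2$ and $T\le3n^2$.*

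*Proof:* Fix $u$ and the random choices of the algorithm. By Lemma 8, we may replace its calls by at most

$$Q=(n-1)\lfloor2^{n-1}/n\rfloor\le M-2$$

lookups.

At any time the disclosed keys form an initial segment $s_1,\dots,s_f$, with $f=1$ at the start. Given the answers so far, the other keys are independent. Each is uniform on the values that have not been refused, and there are at least $B-Q$ of these.

A lookup with $j\le f$ increases $f$ by at most one. A lookup with $j>f$ succeeds with probability at most $1/(B-Q)$.

If no lookup of the second kind succeeds, then $f\le Q+1<M$ at the end. By Lemma 9, the output is then correct with probability at most $1/(B-Q)$. The total probability of success is therefore at most

$$(Q+1)/(B-Q)\le2^{-n}.$$

A uniform direction is ordinary with probability at least $1-n2^{-n}$. So an algorithm that never errs makes more than $2^{n-1}/n$ calls with probability at least $1/2$. Averaging over the keys gives the second statement. ∎

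To obtain a length no larger than the dimension, take $n'\ge3n^2$ and the polytope $P\times[0,1]^{n'-n}$. The same tree optimizes over it, with ones appended at the leaves.

If $u_1+\dots+u_n\ge2$, the value for $P$ is below 1, so the new coordinates do not change it. This condition fails with probability at most $2^n/n!$, and the last step of the proof is unaffected. Choosing $n=\lfloor\sqrt{n'/3}\rfloor$ and using Theorem 1, we obtain:

**Corollary 1.** *For packing polytopes in $\mathbb R^n$ given by selection algorithms with $T,q\le n$, the average complexity of the Intersection Problem is at least $2^{\Omega(\sqrt n)}$ and at most $2^{O(\sqrt n\log n)}$.*

## 6 Conclusion

For packing polytopes given by selection algorithms, the general question of [8] has a negative answer, even for a random direction. The average complexity is subexponential in $K$, and we have determined it up to a factor $\sqrt{\log K}$ in the exponent.

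The lower bound is an oracle bound. Its polytopes have coefficients of exponential length, as the ellipsoid method shows they must, so it says nothing against the 0/1 polytopes of [8]. Our algorithms call the ellipsoid method at a precision that depends only on $K$ and $\varepsilon(u)$, and they are not simplex-like.

The upper bounds do not cover the worst direction, because the constant in (1) degrades as $u$ approaches the boundary of its cone. We do not know whether Theorems 1 and 2 hold for every direction.
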